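# Post-selection Inference for Time Series under Coordinatewise Assumptions: Sharp Exponents with and without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The post-selection confidence regions of Kuchibhotla et al. (2018) apply to dependent data under conditions imposed on each variable separately. For a model of size $k$ they require $n\gg k^2$ and have side length of order $\sqrt{k/n}$, which the authors suggested is optimal. We determine the optimal orders up to powers of $\log(np)$, for sub-Gaussian coordinates and a Gram matrix with eigenvalues bounded below. If the process is stationary and each coordinate is near-epoch dependent on independent innovations at rate $m^{-1/2}$, the answers are $n\gg k$ and $n^{-1/2}$. These are the orders for independent data, although linear combinations of the variables may have memory of length $k$. Without stationarity, under functional dependence of order $\nu\ge0$, the answers are $n\gg k^{(2\nu+2)/(2\nu+1)}$ and $k^{1/(4\nu+2)}n^{-1/2}$. The earlier rates are thus optimal exactly at $\nu=0$. The upper bounds are attained simultaneously over submodels, by regions that use the selected columns and known bounds on the moment and dependence constants. The main tool is a new uniform inequality for the sample Gram matrix, which also gives restricted eigenvalue and lasso bounds for such stationary processes at nearly linear sample size.

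## 1. Introduction and Motivation

### 1.1 Motivation of the Problem

Inference after arbitrary variable selection must be simultaneous over submodels (Berk et al., 2013). Kuchibhotla et al. (2018) obtain such inference without a correct model and without independence. They bound the error in every submodel by the largest entrywise error of the sample Gram matrix. Their assumptions are therefore *coordinatewise*: each series has light tails and short memory, and nothing more is asked of linear combinations of the series.

This approach has two costs for a model with $k$ covariates:

**(C1)** the sample size must exceed $k^2$, and

**(C2)** the $k$-th root of the volume of the region, which we call its side length, is of order $\sqrt{k/n}$ rather than $1/\sqrt n$.

The first cost is familiar throughout high-dimensional time series analysis, where the same entrywise argument is used to verify restricted eigenvalue conditions. Kuchibhotla et al. (2018, Sections 4.5 and 8) suggest that the second is unavoidable.

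There is a good reason to expect both costs under dependence. Add to each of $k$ white noise series the same autoregression, with variance $1/k$ and coefficient $1-1/k$. Each series still has bounded long-run variance. Their normalized sum has bounded variance, but its long-run variance is of order $k$. The effective sample size in that direction is $n/k$, and asking it to exceed $k$ gives (C1).

We show that this reasoning is correct for data with trends and incorrect for stationary data.

### 1.2 Overview

The table gives the orders up to logarithmic factors, for sub-Gaussian coordinates and eigenvalues bounded below. The assumptions (NED) and (DEP) are defined in Section 2.2.

| | Required sample size | Side length |
|---|---|---|
| Kuchibhotla et al. (2018) | $k^2$ | $k^{1/2}n^{-1/2}$ |
| Optimal under (DEP) of order $\nu$ | $k^{(2\nu+2)/(2\nu+1)}$ | $k^{1/(4\nu+2)}n^{-1/2}$ |
| Optimal under stationarity and (NED) | $k$ | $n^{-1/2}$ |

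The contributions are the following.

1. Under stationarity and (NED), the sample Gram matrix obeys the same uniform inequality as for independent observations, up to logarithms. This inequality needs no eigenval or joint tail assumption (Theorem 3.1). A weaker form holds without stationarity (Theorem 3.2).
2. These inequalities give finite sample confidence regions that are valid for all submodels at once (Theorem 4.1). The regions need known bounds on the moment and dependence constants.
3. The regions attain the last two rows of the table. No procedure does better, even for a model fixed in advance (Theorem 4.2).
4. In the stationary case, the lasso estimates a $k$-sparse projection parameter at rate $\sqrt{k/n}$ up to logarithms, without any assumption on the dependence of the residuals (Corollary 5.1).

Section 2 sets up the problem and reviews earlier work. Sections 3 to 5 contain the results. Section 6 discusses limitations, including an obstruction to calibration by standard errors. The longer proofs are in the appendices.

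## 2. Notation and Problem Formulation

### 2.1 Notation Related to Regression Data

Let $n\ge2$ and $d=p+1$. We observe $Z_t=(X_t^\top,Y_t)^\top\in\mathbb R^d$ for $1\le t\le n$. Set

$$
\hat\Omega_n=\frac1n\sum_{t=1}^nZ_tZ_t^\top,\qquad \Omega_{n,t}=\mathbb E Z_tZ_t^\top,\qquad \Omega_n=\frac1n\sum_{t=1}^n\Omega_{n,t}.
$$

The covariate blocks of $\hat\Omega_n$ and $\Omega_n$ are $\hat\Sigma_n$ and $\Sigma_n$. For $M\subseteq\{1,\dots,p\}$, submatrices are written $\Sigma_n(M)$, and vectors in $\mathbb R^{|M|}$ are padded with zeros when convenient. Let

$$
\hat R_n(\theta;M)=\frac1n\sum_{t=1}^n\{Y_t-X_t^\top(M)\theta\}^2 .
$$

The estimator $\hat\beta_{n,M}$ is any minimizer of this function, and the target $\beta_{n,M}$ is any minimizer of its expectation. No linear model is assumed.

For $A\succeq0$ write $\|u\|_A=(u^\top Au)^{1/2}$. For a random variable $W$ write $\|W\|_{L_r}=(\mathbb E|W|^r)^{1/r}$. The letters $c,C$ denote positive universal constants unless stated otherwise.

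### 2.2 Assumptions and Problem Formulation

Throughout, $Z_t=G_t(\dots,\varepsilon_{t-1},\varepsilon_t)$ for i.i.d. innovations $\varepsilon_s$. For a function $W_t$ of these innovations, put

$$
W_t^{[m]}=\mathbb E[W_t\mid\varepsilon_{t-m+1},\dots,\varepsilon_t].
$$

Let $W_{t,s}$ be $W_t$ recomputed with $\varepsilon_{t-s}$ replaced by an independent copy. The functional dependence measure of Wu (2005) is $\delta_{s,r,j}=\max_{t\le n}\|Z_t(j)-Z_{t,s}(j)\|_{L_r}$.

Fix $r\ge4$ and $K>0$. The first two assumptions below both include the bound $\|Z_t(j)\|_{L_r}\le K$ for all $t,j$.

**(NED)** $\ \|Z_t(j)-Z_t^{[m]}(j)\|_{L_r}\le Km^{-1/2}$ for all $t,j$ and $1\le m\le n$.

**(DEP)** For a given $\nu\ge0$, $\ \sum_{s\ge m}\delta_{s,r,j}\le K(m+1)^{-\nu}$ for all $j$ and $m\ge0$.

**(HOM)** For a given $\chi\ge1$, $\ \Omega_{n,t}\preceq\chi\,\Omega_n$ for all $t$.

Assumption (NED) is near-epoch dependence at the borderline rate of the univariate central limit theorem (McLeish, 1975). Assumption (DEP) is the condition in Appendix F of Kuchibhotla et al. (2018), taken at a single moment order and with the endpoint $\nu=0$ included. Stationary data satisfy (HOM) with $\chi=1$.

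**Remark 2.1** (Relation between the assumptions). As noted in Appendix C,

$$
\|Z_t(j)-Z_t^{[m]}(j)\|_{L_r}^2\le r\sum_{s\ge m}\delta_{s,r,j}^2 .
$$

So (DEP) implies (NED), with constant $K\sqrt r$, when $\nu\ge1/2$. The same is true for every $\nu\ge0$ when $\delta_{s,r,j}$ is nonincreasing in $s$, because then $\delta_{m,r,j}\le K/m$. ⋄

The problem is to find regions $\hat{\mathcal R}_{n,M}$ of small Lebesgue measure such that

$$
\mathbb P\big(\beta_{n,M}\in\hat{\mathcal R}_{n,M}\text{ for all }M\big)\ge1-\alpha .
$$

This gives coverage for every data-dependent choice of $M$.

### 2.3 Alternative Approaches

For independent observations with bounded entries, nearly linear sample size is known to suffice (Rudelson and Vershynin, 2008; Rudelson and Zhou, 2013; Haviv and Regev, 2016). Our chaining lemma builds on this work. In particular, it uses Maurey's sampling argument and the thresholding of the resulting approximations. Krahmer, Mendelson and Rauhut (2014) treat structured matrices that are linear in independent sub-Gaussian variables. For fixed designs and Gaussian errors, Bachoc, Blanchard and Neuvial (2018) bound the post-selection constant in terms of restricted isometry constants.

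For time series, the results we know follow one of two routes.

The first route assumes control of the whole vector process or of all sparse linear combinations. It uses joint spectral densities (Basu and Michailidis, 2015), joint mixing and tail conditions (Wong, Li and Tewari, 2020), or directionwise functional dependence (Kuchibhotla et al., 2023). In the example of Section 1.1, the constants in these assumptions grow with $k$.

The second route uses the entrywise error and needs $n\gg k^2$ (Kock and Callot, 2015; Kuchibhotla et al., 2018; Adamek, Smeekes and Wilms, 2023). A sample restricted eigenvalue condition is also sometimes simply assumed, as in Cubadda, Margaritella and Prifti (2026).

Cutting the sample into nearly independent blocks of one length improves on the second route, and this is how we prove Theorem 3.2. Under polynomial decay that method still loses a power of $k$. The new step, in Theorem 3.1, removes this loss for stationary data.

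## 3. A Uniform Inequality for the Gram Matrix

For $0<\eta_1\le\eta_2$, let $\mathcal E(\eta_1,\eta_2)$ be the event that, for **all** $u,v\in\mathbb R^d$,

$$
|u^\top(\hat\Omega_n-\Omega_n)v|\le\eta_1\big(\|u\|_1\|v\|_{\Omega_n}+\|u\|_{\Omega_n}\|v\|_1\big)+\eta_2^2\|u\|_1\|v\|_1. \tag{1}
$$

The entrywise argument puts a coefficient of order $n^{-1/2}$ on the product $\|u\|_1\|v\|_1$. If $\eta_1$ and $\eta_2$ are of order $n^{-1/2}$, then (1) puts a coefficient of order $n^{-1}$ there.

For $\alpha\in(0,1)$ and a sufficiently large universal constant $C_\star$, define

$$
\ell=r+\log(nd),\qquad \eta(\alpha)=C_\star\Big(\frac{np}{\alpha}\Big)^{5/r}\frac{\ell^6K}{\sqrt n}. \tag{2}
$$

The factor $(np/\alpha)^{5/r}$ is bounded once $r\ge\log(np/\alpha)$.

**Theorem 3.1.** *Under (NED) and (HOM), the event $\mathcal E(\eta_1,\eta_2)$ has probability at least $1-\alpha$ for*

$$
\eta_1=\eta_2=\sqrt\chi\,\eta(\alpha).
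$$

**Theorem 3.2.** *Under (DEP), for each integer $1\le m\le n$, the event $\mathcal E(\eta_1,\eta_2)$ has probability at least $1-\alpha$ for*

$$
\eta_1=\sqrt m\,\eta(\alpha),\qquad \eta_2^2=m\,\eta(\alpha)^2+Km^{-\nu}\eta(\alpha).
$$

The proofs are in Appendices B and C.

**Remark 3.1** (Why stationarity helps). The difficult terms are products of a slowly varying component of $v^\top Z_t$ and a faster component of $u^\top Z_t$. On a block of length $m$, such products can add up coherently only if the block of data is large in the direction $u$. We first bound every block in every direction. Under (HOM), one Euclidean norm serves in this bound for all blocks. The block contributions can then be summed as vectors in one Hilbert space, with no union bound over $u$. As a result, the length of the memory is added to the dimension instead of multiplying it. ⋄

**Remark 3.2** (Long memory). Suppose the rate in (NED) is only $m^{-\gamma}$ with $0<\gamma<1/2$. Then (NED) holds with constant $Kn^{1/2-\gamma}$, so Theorem 3.1 applies with $n^{-\gamma}$ in place of $n^{-1/2}$. ⋄

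Taking $v=u$ in (1) and solving the quadratic inequality shows that, on $\mathcal E(\eta_1,\eta_2)$,

$$
\|u\|_{\Omega_n}-3\eta_2\|u\|_1\le\|u\|_{\hat\Omega_n}\le\|u\|_{\Omega_n}+\eta_2\|u\|_1\quad\text{for all }u. \tag{3}
$$

## 4. An Approach to Post-Selection Inference

### 4.1 Valid Confidence Regions

For $\theta\in\mathbb R^{|M|}$ put

$$
\rho_\infty(\theta)=\eta_1\hat R_n^{1/2}(\theta;M)+7\eta_2^2(1+\|\theta\|_1),\qquad \rho_2(\theta)=\eta_1(1+\|\theta\|_1).
$$

Let $\hat{\mathcal R}_{n,M}$ be the set of $\theta$ such that

$$
u^\top\hat\Sigma_n(M)(\hat\beta_{n,M}-\theta)\le\rho_\infty(\theta)\|u\|_1+\rho_2(\theta)\|u\|_{\hat\Sigma_n}\quad\text{for all }u\in\mathbb R^{|M|}. \tag{4}
$$

**Theorem 4.1.** *On $\mathcal E(\eta_1,\eta_2)$, we have $\beta_{n,M}\in\hat{\mathcal R}_{n,M}$ for every $M$.*

*Proof.* Let $w=(-\beta_{n,M}^\top,1)^\top$, padded to lie in $\mathbb R^d$, and let $u$ be supported in $M$. The normal equations give $u^\top\Omega_nw=0$ and $u^\top\hat\Omega_nw=u^\top\hat\Sigma_n(M)(\hat\beta_{n,M}-\beta_{n,M})$. By (1), (3) and $\eta_1\le\eta_2$,

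$$
u^\top\hat\Omega_nw\le\eta_1\big(\|u\|_1\|w\|_{\hat\Omega_n}+\|u\|_{\hat\Omega_n}\|w\|_1\big)+7\eta_2^2\|u\|_1\|w\|_1 .
$$

Since $\|w\|_{\hat\Omega_n}^2=\hat R_n(\beta_{n,M};M)$, this is (4). ∎

**Remark 4.1** (Shape and computation). By convex duality, (4) says that

$$
\hat\Sigma_n(M)(\hat\beta_{n,M}-\theta)=y+\hat\Sigma_n(M)^{1/2}z
$$

for some $y,z$ with $\|y\|_\infty\le\rho_\infty(\theta)$ and $\|z\|_2\le\rho_2(\theta)$. The regions of Kuchibhotla et al. (2018) use a cube whose radius grows like $\|\theta\|_1/\sqrt n$. In the stationary case that radius now belongs to an ellipsoid, which gains a factor $\sqrt{|M|}$ in side length. Checking whether a given $\theta$ lies in the region is a convex problem that involves only the selected columns. ⋄

### 4.2 Lebesgue Measure of the Regions

**Proposition 4.1.** *Let $|M|=k$ and $\lambda_{\min}(\Sigma_n(M))\ge\phi^2>0$. Put $\epsilon_i=\eta_i\sqrt k/\phi$ for $i=1,2$, and suppose $\epsilon_2\le1/20$. On $\mathcal E(\eta_1,\eta_2)$,*

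$$
\sup_{\theta\in\hat{\mathcal R}_{n,M}}\|\theta-\hat\beta_{n,M}\|_{\Sigma_n}\le CK(\epsilon_1+\epsilon_2^2),\qquad
\mathbf{Leb}(\hat{\mathcal R}_{n,M})^{1/k}\le\frac{CK(\epsilon_1+\epsilon_2^2)}{\phi\sqrt k}.
$$

*Proof.* For $u$ supported in $M$ we have $\|u\|_1\le\sqrt k\|u\|_{\Sigma_n}/\phi$. So (3) gives $\|u\|_{\Sigma_n}\le2\|u\|_{\hat\Sigma_n}$, and hence $\|u\|_1\le2\sqrt k\|u\|_{\hat\Sigma_n}/\phi$.

Since $\eta_2\le\phi\le K$, (3) also gives $n^{-1}\sum_tY_t^2\le4K^2$. Thus $\|\hat\beta_{n,M}\|_{\hat\Sigma_n}$ and $\hat R_n^{1/2}(\hat\beta_{n,M};M)$ are both at most $2K$.

Take $\theta\in\hat{\mathcal R}_{n,M}$ and put $x=\|\hat\beta_{n,M}-\theta\|_{\hat\Sigma_n}$. Then

$$
\hat R_n^{1/2}(\theta;M)\le2K+x,\qquad 1+\|\theta\|_1\le2\sqrt k\,(3K+x)/\phi .
$$

Choosing $u=\hat\beta_{n,M}-\theta$ in (4) yields

$$
x^2\le(4\epsilon_1+28\epsilon_2^2)(3K+x)\,x .
$$

The first factor is at most $1/2$, which gives the first claim. The second follows because the unit ball of $\mathbb R^k$ has volume at most $(C/\sqrt k)^k$. ∎

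### 4.3 Optimality of the Rates

Fix a constant $K_0$. Consider laws with $\lambda_{\min}(\Sigma_n)\ge1/4$, and define two classes of them.

- $\mathcal P_{\mathrm{st}}$ consists of the stationary laws satisfying (NED) with $K=K_0\sqrt r$ for every $r\ge4$. For this class put $\vartheta=0$.
- $\mathcal P_\nu$ consists of the laws satisfying (DEP) of order $\nu$ with $K=K_0\sqrt r$ for every $r\ge4$. For this class put $\vartheta=1/(2\nu+1)$.

Let $L=4+\log(np/\alpha)$ and take $r=L$. For $\mathcal P_{\mathrm{st}}$, form $\hat{\mathcal R}_{n,M}$ with the values $\eta_1,\eta_2$ of Theorem 3.1. For $\mathcal P_\nu$, use the values of Theorem 3.2 at level $\alpha/n$, with $m=\min\{n,\lceil|M|^\vartheta\rceil\}$.

**Theorem 4.2.** *Let $\mathcal P$ be either class. The constants $c,C$ in this theorem depend only on $K_0$.*

*(i) Under every law in $\mathcal P$, the following holds with probability at least $1-\alpha$. Every $\hat{\mathcal R}_{n,M}$ contains $\beta_{n,M}$. For every $M$ with $|M|^{1+\vartheta}\le cn/L^{14}$,*

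$$
\mathbf{Leb}(\hat{\mathcal R}_{n,M})^{1/|M|}\le CL^8\sqrt{\frac{|M|^{\vartheta}}n},\qquad
\operatorname{diam}(\hat{\mathcal R}_{n,M})\le CL^8\sqrt{\frac{|M|^{1+\vartheta}}n}.
$$

*(ii) Suppose $K_0$ exceeds a constant depending only on $\nu$. Let $2\le k\le\min\{p,n-1\}$, $M=\{1,\dots,k\}$ and $m_*=\min\{k^\vartheta,n/k\}$. For every data-dependent set $\hat{\mathcal C}\subseteq\mathbb R^k$, some law in $\mathcal P$ satisfies*

$$
\mathbb P\Big(\beta_{n,M}\in\hat{\mathcal C}\ \text{ and }\ \mathbf{Leb}(\hat{\mathcal C})^{1/k}\le c\sqrt{m_*/n}\Big)\le\frac14 .
$$

*Proof.* For (i), coverage follows from Theorems 3.1, 3.2 and 4.1. For $\mathcal P_\nu$ we take a union bound over $m\le n$. In both cases the quantity $\eta$ in (2) is at most $CL^{13/2}/\sqrt n$, and $K\eta\le CL^7/\sqrt n$. Write $k=|M|$.

For $\mathcal P_{\mathrm{st}}$, we have $\epsilon_1=\epsilon_2\le2\eta\sqrt k$. For $\mathcal P_\nu$, the identity $1-\nu\vartheta=(1+\vartheta)/2$ gives

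$$
\epsilon_1\le C\eta k^{(1+\vartheta)/2},\qquad \epsilon_2^2\le C\eta^2k^{1+\vartheta}+CK\eta k^{(1+\vartheta)/2}.
$$

In both cases the size condition implies $\epsilon_2\le1/20$ and $\epsilon_1+\epsilon_2^2\le CL^7\sqrt{k^{1+\vartheta}/n}$. Now apply Proposition 4.1.

Part (ii) is proved in Appendix D. ∎

Part (ii) has two consequences. First, a region with coverage $1-\alpha$ throughout $\mathcal P$ has side length above $c\sqrt{m_*/n}$ with probability at least $3/4-\alpha$, under some law in $\mathcal P$.

Second, let $\hat{\mathcal C}$ be a ball around an arbitrary estimator. Under some law, that estimator has Euclidean error at least $c\min\{1,\sqrt{k^{1+\vartheta}/n}\}$ with probability at least $3/4$. So $n\gg k^{1+\vartheta}$ is necessary for uniform consistency. This establishes the table in Section 1.2.

**Remark 4.2** (The hard instances). The laws used for $\mathcal P_\nu$ are Gaussian. They consist of smooth deterministic trends, white noise and one weak autoregressive factor. At $\nu=0$ and $n\ge k^2$ they satisfy (NED), and they satisfy (HOM) with $\chi$ of order $k$. Hence assumption (HOM) cannot be dropped from Theorem 3.1. ⋄

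## 5. Connection to High-dimensional Regression

The left side of (3) is a restricted eigenvalue bound. It has the form proved for independent Gaussian rows by Raskutti, Wainwright and Yu (2010). By Theorem 3.1 it holds for stationary data under (NED) alone.

Inequality (1) also controls the noise term of the lasso. This matters because the residual is itself a linear combination of the variables, and so it may have long memory.

**Corollary 5.1.** *Assume (NED) and (HOM), and put $\eta=\sqrt\chi\,\eta(\alpha)$. Suppose $\lambda_{\min}(\Sigma_n)\ge\phi^2$, the full-model target $\beta$ has at most $k$ nonzero entries, and $24\eta\sqrt k\le\phi$. Let $\tilde\beta$ minimize*

$$
\frac1n\sum_{t=1}^n(Y_t-X_t^\top\theta)^2+8K\eta\|\theta\|_1
$$

*over $\theta\in\mathbb R^p$. With probability at least $1-\alpha$,*

$$
\|\tilde\beta-\beta\|_{\Sigma_n}\le50K\eta\sqrt k/\phi .
$$

*Proof.* Work on $\mathcal E(\eta,\eta)$. Put $u=\tilde\beta-\beta$, $x=\|u\|_{\hat\Sigma_n}$, $\epsilon=\eta\sqrt k/\phi$ and $w=(-\beta^\top,1)^\top$. Both $\|w\|_{\Omega_n}$ and $\|\beta\|_{\Sigma_n}$ are at most $K$, so $\eta\|w\|_1\le2K\epsilon$. Since $u^\top\Omega_nw=0$, inequalities (1) and (3) give

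$$
u^\top\hat\Omega_nw\le2K\epsilon x+2K\eta\|u\|_1 .
$$

Let $M$ be the support of $\beta$. Comparing the objective at $\tilde\beta$ and at $\beta$ gives

$$
x^2+4K\eta\|u\|_1\le4K\epsilon x+16K\eta\|u(M)\|_1 .
$$

By (3), $\eta\|u(M)\|_1\le\epsilon\|u\|_{\Sigma_n}\le\epsilon(x+3\eta\|u\|_1)$. As $\epsilon\le1/24$, it follows that

$$
x^2+2K\eta\|u\|_1\le20K\epsilon x .
$$

Thus $x\le20K\epsilon$ and $\eta\|u\|_1\le x/2$. One more use of (3) gives $\|u\|_{\Sigma_n}\le5x/2$. ∎

## 6. Discussion of the Current Approach

The results identify exponents. The logarithmic factors have not been optimized, and the regions need an upper bound on $K$, together with $\chi$ or $\nu$. The regions of Kuchibhotla et al. (2018) keep the practical advantage of bootstrap calibration.

One might try to calibrate (1) by replacing $\eta_1\|v\|_{\Omega_n}$ with a polylogarithmic multiple of the largest standard error among the coordinates of $(\hat\Omega_n-\Omega_n)v$. For general Gaussian limits this fails. The reason comes from private information retrieval. Using local decoding to defeat uniform convergence is an idea of Briët, Dvir and Gopi (2019).

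For a centered Gaussian matrix $E$ and fixed vectors $u,v$, define

$$
s(u,v)=\|u\|_1\max_j\operatorname{sd}\{(Ev)(j)\}+\|v\|_1\max_j\operatorname{sd}\{(E^\top u)(j)\}.
$$

**Proposition 6.1.** *There are centered Gaussian matrices $E_N$ of sizes $d_N\times d_N$, with $\log d_N=N^{o(1)}$, that have the following property. With probability tending to one, some $u,v$ satisfy*

$$
u^\top E_Nv\ge\tfrac14\sqrt N\,s(u,v)>0 .
$$

*In particular, the ratio exceeds every fixed power of $\log d_N$.*

*Proof.* Dvir and Gopi (2016) construct a perfectly private and correct two-server retrieval scheme for $N$ bits with communication $N^{o(1)}$. It consists of:

- finite sets $\mathcal Q,\mathcal A$ with $\log(|\mathcal Q||\mathcal A|)=N^{o(1)}$;
- answer maps $a_x,a_x':\mathcal Q\to\mathcal A$ for each $x\in\{\pm1\}^N$;
- distributions $\mu_1,\dots,\mu_N$ on $\mathcal Q^2$ with common marginals $\pi,\pi'$;
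- functions $D_i$ with values in $[-1,1]$ such that $D_i(z,z',a_x(z),a_x'(z'))=x_i$ whenever $\mu_i(z,z')>0$.

Index rows and columns by $\mathcal Q\times\mathcal A$, and set

$$
A_i\big((z,y),(z',y')\big)=\frac{\mu_i(z,z')\,D_i(z,z',y,y')}{\pi(z)\pi'(z')},
$$

with $0/0=0$. Let $E_N=\sum_ig_iA_i$ for independent standard normal $g_i$.

Put $u_x(z,y)=\pi(z)\mathbf 1\{y=a_x(z)\}$, and define $v_x$ in the same way from $\pi'$ and $a_x'$. These vectors have unit $\ell_1$ norm, and $u_x^\top A_iv_x=x_i$. All entries of $A_iv_x$ and $A_i^\top u_x$ lie in $[-1,1]$. Hence $0<s(u_x,v_x)\le2\sqrt N$. For $x=\operatorname{sign}(g)$ we get $u_x^\top E_Nv_x=\sum_i|g_i|$, which exceeds $N/2$ with probability tending to one. ∎

## 7. Conclusions and Future Directions

Under coordinatewise assumptions, stationarity changes the optimal size of post-selection regions by a power of the model size. With trends and merely summable dependence, the entrywise regions have the optimal order up to logarithms. With stationarity and (NED), both their sample size requirement and their side length improve to those for independent data.

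Three questions remain open here. The first is how to calibrate the regions from the data. The second concerns stationary processes that satisfy (DEP) with $\nu<1/2$ and whose dependence coefficients are so irregular that (NED) fails. For these we do not know the sharp rate. The third is whether Theorem 3.1 extends to the nonlinear scores of other $M$-estimators.

# APPENDIX

Throughout, $q=r/2$ and $\sigma_1,\sigma_2,\dots$ are independent random signs. Given matrices $H_1,\dots,H_N$ with $d$ columns, $H$ denotes their vertical stack, so that $\|Hv\|_2^2=\sum_i\|H_iv\|_2^2$.

We use two standard facts repeatedly. First, for independent random matrices $\xi_i$ and any seminorm $|\cdot|$, symmetrization gives

$$
\Big\|\,\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\,\Big\|_{L_q}\le2\Big\|\,\Big|\sum_i\sigma_i\xi_i\Big|\,\Big\|_{L_q}.
$$

Second, the maximum of $J$ random variables has $L_r$ norm at most $J^{1/r}$ times the largest individual norm.

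## A. Three Lemmas

**Lemma A.1.** *Let $N\le n$. For $i\le N$, let $F_i$ and $H_i$ be nonrandom matrices with $d$ columns and the same number of rows. Suppose that every column of every $H_i$ has Euclidean norm at most $\kappa$. Suppose also that, for some $Q\succeq0$ and $\kappa'\ge0$,*

$$
\|F_iu\|_2\le\|u\|_Q+\kappa'\|u\|_1\quad\text{for all }i\text{ and }u. \tag{5}
$$

*Let $\mathcal U,\mathcal V$ be subsets of the unit $\ell_1$ ball. Put $f=\sup_{\mathcal U}\|Fu\|_2$, $h=\sup_{\mathcal V}\|Hv\|_2$ and $\omega=\sup_{\mathcal U}\|u\|_Q$. Then*

$$
\Big\|\sup_{u\in\mathcal U,\,v\in\mathcal V}\Big|\sum_i\sigma_i\langle F_iu,H_iv\rangle\Big|\Big\|_{L_q}\le C\ell^2\{(\omega+\kappa')h+\kappa f\}.
$$

*Proof.* For a fixed sequence of vectors $g=(g_i)$, let

$$
T(g)=\sup_{u\in\mathcal U}\Big|\sum_i\sigma_i\langle F_iu,g_i\rangle\Big| .
$$

*Step 1: a fixed sequence.* By (5), $\langle u,F_i^\top g_i\rangle\le\|g_i\|_2(\|u\|_Q+\kappa'\|u\|_1)$ for all $u$. The right side is the support function of the sum of an ellipsoid and a cube. Hence

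$$
F_i^\top g_i=Q^{1/2}x_i+y_i,\qquad\|x_i\|_2\le\|g_i\|_2,\quad\|y_i\|_\infty\le\kappa'\|g_i\|_2 .
$$

It follows that

$$
\mathbb ET(g)\le\omega\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|_2+\mathbb E\Big\|\sum_i\sigma_iy_i\Big\|_\infty\le\big(\omega+\kappa'\sqrt{2\log(2d)}\big)\|g\|_2. \tag{6}
$$

As a function of the signs, $T(g)$ is convex and Lipschitz with constant $f\max_i\|g_i\|_2$. The convex concentration inequality (Boucheron, Lugosi and Massart, 2013, Theorem 6.10) gives, for $y>0$,

$$
\mathbb P\{T(g)>\mathbb ET(g)+y\}\le\exp\Big(-\frac{y^2}{8f^2\max_i\|g_i\|_2^2}\Big). \tag{7}
$$

*Step 2: approximation of $Hv$.* Each $v\in\mathcal V$ is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_d\}$, where the $e_j$ are the coordinate vectors. Let $v^s$ be the average of $4^s$ independent copies. Then $\mathbb E\|H_i(v^s-v)\|_2\le\kappa2^{-s}$. The bounded differences inequality gives

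$$
\mathbb P\{\|H_i(v^s-v)\|_2>(1+y)\kappa2^{-s}\}\le e^{-y^2/2}.
$$

Take $y=2\sqrt\ell$ and a union bound over $i$. We can then fix a realization of $v^s$ with

$$
\max_i\|H_i(v^s-v)\|_2\le\tau_s:=3\sqrt\ell\,\kappa2^{-s}.
$$

Define $h_i^s=(1-\tau_s/\|H_iv^s\|_2)_+\,H_iv^s$, with $h_i^s=0$ if $H_iv^s=0$. Then

$$
\|h_i^s\|_2\le\|H_iv\|_2,\qquad\|h_i^s-H_iv\|_2\le2\tau_s .
$$

As $v$ varies, the sequence $h^s$ takes at most $(2d+1)^{4^s}$ values.

*Step 3: chaining.* Put $g^0=h^0$ and $g^s=h^s-h^{s-1}$ for $s\ge1$. Then $\|g^s\|_2\le2h$ and $\max_i\|g_i^s\|_2\le6\tau_s$. The sequence $g^s$ ranges over a set $\mathcal G_s$ with $\log|\mathcal G_s|\le C4^s\ell$. By (6), (7) and a union bound,

$$
\Big\|\max_{g\in\mathcal G_s}T(g)\Big\|_{L_q}\le C\sqrt\ell\,(\omega+\kappa')h+Cf\tau_s\sqrt{q+4^s\ell}\le C\ell\{(\omega+\kappa')h+\kappa f\}.
$$

Stop at $s^*=\lceil\log_4n\rceil$. By the Cauchy–Schwarz inequality, the remainder $Hv-h^{s^*}$ contributes at most $2f\sqrt N\tau_{s^*}\le6\sqrt\ell\,\kappa f$. Summing over the $s^*+1\le C\ell$ levels completes the proof. ∎

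When $F_i=H_i$, condition (5) holds with $Q=0$ and $\kappa'=\kappa$.

**Lemma A.2.** *Let $H_1,\dots,H_N$, with $N\le n$, be independent random matrices with $d$ columns. Let $\kappa$ be the largest Euclidean norm of any of their columns. Suppose $R\succeq\mathbb EH^\top H$, $0<B<\infty$ and $B\ge\ell^2\|\kappa\|_{L_r}$. Then there is a random variable $W$ with $\|W\|_{L_r}\le C$ such that*

$$
\|Hu\|_2\le W(\|u\|_R+B\|u\|_1)\quad\text{for all }u .
$$

*Proof.* Let $W$ be the smallest such constant. It has a finite $L_r$ norm because $W\le\sqrt N\kappa/B$. The set $\mathcal U=\{u:\|u\|_R+B\|u\|_1\le B\}$ lies in the unit $\ell_1$ ball, and $\sup_{\mathcal U}\|Hu\|_2=BW$. Also $\mathbb E\|Hu\|_2^2\le B^2$ on $\mathcal U$.

Symmetrize, and apply Lemma A.1 conditionally with $F_i=H_i$ and $\mathcal V=\mathcal U$. This gives

$$
B^2\|W\|_{L_r}^2\le B^2+C\ell^2\|\kappa BW\|_{L_q}\le B^2+CB^2\|W\|_{L_r}.
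$$

Hence $\|W\|_{L_r}\le C$. ∎

For $\lambda>0$ let $\mathcal U_\lambda=\{u:\|u\|_1\le1,\ \|u\|_{\Omega_n}\le\lambda\}$. For a $d\times d$ matrix $\Delta$, define the seminorm

$$
|\Delta|_{\lambda,\mu}=\sup\{|u^\top\Delta v|:u\in\mathcal U_\lambda,\ v\in\mathcal U_\mu\}.
$$

**Lemma A.3.** *Let $\Delta$ be a random matrix and let $\zeta\ge K/\sqrt n$. Suppose that $\|\,|\Delta|_{\lambda,\mu}\|_{L_q}\le\zeta(\lambda+\mu)$ for all $\lambda,\mu\ge\zeta$. Then, with probability at least $1-\alpha$, inequality (1) holds with $\Delta$ in place of $\hat\Omega_n-\Omega_n$ and with $\eta_1=\eta_2=C(n/\alpha)^{2/r}\zeta$.*

*Proof.* Consider the grid $\{2^i\zeta:0\le i\le\lceil\log_2\sqrt n\rceil\}$. It has at most $Cn$ pairs of points. Put $y=(Cn/\alpha)^{1/q}\ge1$. By Markov's inequality, with probability at least $1-\alpha$ we have $|\Delta|_{\lambda,\mu}\le y\zeta(\lambda+\mu)$ for all of these pairs.

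If $\|u\|_1=1$, then $\|u\|_{\Omega_n}\le K$. So $u\in\mathcal U_\lambda$ for some grid point $\lambda\le2\|u\|_{\Omega_n}+\zeta$. For $\|u\|_1=\|v\|_1=1$ we obtain

$$
|u^\top\Delta v|\le2y\zeta\big(\|u\|_{\Omega_n}+\|v\|_{\Omega_n}\big)+(2y\zeta)^2 .
$$

The general case follows by homogeneity. ∎

## B. Proof of Theorem 3.1

*Step 1: decomposition by length of memory.* We use dyadic windows, as in Liu, Xiao and Wu (2013). Let $A=\lceil\log_2n\rceil$ and define

$$
U_t^0=Z_t^{[1]},\qquad U_t^a=Z_t^{[2^a]}-Z_t^{[2^{a-1}]}\quad(1\le a<A),\qquad U_t^A=Z_t-Z_t^{[2^{A-1}]}.
$$

Then $Z_t=\sum_{a=0}^AU_t^a$, and (NED) gives $\|U_t^a(j)\|_{L_r}\le3K2^{-a/2}$. Each $U_t^a$ is an orthogonal projection of $Z_t$ in $L_2$, so

$$
\mathbb E\,U_t^aU_t^{a\top}\preceq\Omega_{n,t}. \tag{8}
$$

The *blocks of level $b$* are the nonempty sets $\{(i-1)2^b+1,\dots,i2^b\}\cap\{1,\dots,n\}$. There are at most $2n/2^b$ of them. The only block of level $A$ is the whole sample. For a block $I$, let $U_I^a$ be the matrix with rows $U_t^{a\top}$, $t\in I$. Write $U^a$ when $I$ is the whole sample.

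For $a\le b<A$, the vectors $U_t^a$ and $U_t^b$ depend only on the last $2^b$ innovations up to time $t$. Hence the pairs $(U_I^a,U_I^b)$ are independent as $I$ runs through the odd-numbered blocks of level $b$. The same holds for the even-numbered blocks. For $b=A$ these statements are trivial.

Let $\kappa$ be the largest column norm of $U_I^a$, over all levels $a$ and all blocks $I$ of that same level. By Minkowski's inequality, each such column norm has $L_r$ norm at most $3K$. There are at most $4nd$ of them. Therefore

$$
B:=3\ell^2K(4nd)^{1/r}\ge\ell^2\|\kappa\|_{L_r}.
$$

*Step 2: a bound on every block.* Let $I$ be a block of level at least $a$. It is a union of blocks of level $a$. Apply Lemma A.2 separately to the odd-numbered and even-numbered ones, with $R_I=\sum_{t\in I}\Omega_{n,t}$. This choice is allowed by (8). There are at most $8n$ pairs $(a,I)$. So there is one random variable $W$, with $\|W\|_{L_r}\le Cn^{1/r}$, such that

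$$
\|U_I^au\|_2\le W\big(\|u\|_{R_I}+B\|u\|_1\big)\quad\text{for all such }(a,I)\text{ and all }u. \tag{9}
$$

For the whole sample, $R_I=n\Omega_n$. For any block of level $b$, assumption (HOM) gives $R_I\preceq2^b\chi\Omega_n$. This is the only use of (HOM).

*Step 3: products of two levels.* Fix $a\le b$ and $\lambda,\mu\ge B/\sqrt n$. Let $I_1,\dots,I_N$ be the blocks of level $b$ of one parity. Put $F_i=U_{I_i}^a$ and $H_i=U_{I_i}^b$.

Condition on the innovations, and apply Lemma A.1 with $\mathcal U=\mathcal U_\lambda$ and $\mathcal V=\mathcal U_\mu$. By (9), condition (5) holds with $Q=W^22^b\chi\Omega_n$ and $\kappa'=WB$. Using (9) for the whole sample as well, we get

$$
\omega\le W\sqrt{2^b\chi}\,\lambda,\qquad f\le2W\sqrt n\,\lambda,\qquad h\le2W\sqrt n\,\mu .
$$

The bound on the columns of $H_i$ gives a second estimate,

$$
h\le\kappa\sqrt N\le\kappa\sqrt{2n/2^b}.
$$

Use the second estimate in the product $\omega h$, so that the block length cancels. Use the first in the product $\kappa'h$. The result is

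$$
(\omega+\kappa')h+\kappa f\le C\sqrt{\chi n}\,(W\kappa+W^2B)(\lambda+\mu).
$$

By the Cauchy–Schwarz inequality, $\|W\kappa+W^2B\|_{L_q}\le Cn^{2/r}B$. Symmetrizing over the independent blocks and adding the two parities, we obtain

$$
\Big\|\,\big|U^{a\top}U^b-\mathbb EU^{a\top}U^b\big|_{\lambda,\mu}\Big\|_{L_q}\le C\ell^2n^{2/r}B\sqrt{\chi n}\,(\lambda+\mu).
$$

The bound is symmetric in $\lambda$ and $\mu$. By transposition it therefore holds for $a>b$ too.

*Step 4: conclusion.* We have $n\hat\Omega_n=\sum_{a,b}U^{a\top}U^b$, a sum of at most $C\ell^2$ terms. So Lemma A.3 applies to $\Delta=\hat\Omega_n-\Omega_n$ with

$$
\zeta=C\ell^4n^{2/r}B\sqrt{\chi/n}\ \ge\ B/\sqrt n .
$$

Since $(n/\alpha)^{2/r}n^{2/r}(4nd)^{1/r}\le C(np/\alpha)^{5/r}$, the theorem follows. ∎

## C. Proof of Theorem 3.2

Put $V_t=Z_tZ_t^\top$. Write $\hat\Omega_n-\Omega_n=\Delta+\Delta'$, where

$$
\Delta=\frac1n\sum_t\big(V_t^{[m]}-\Omega_{n,t}\big),\qquad\Delta'=\frac1n\sum_t\big(V_t-V_t^{[m]}\big).
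$$

*The term $\Delta$.* Let $\tilde Z_t$ be $Z_t$ with all innovations up to time $t-m$ replaced by independent copies. Use a separate set of copies for each $t$. Then $\tilde Z_t$ has the same law as $Z_t$. Moreover, $V_t^{[m]}$ is the conditional expectation of $\tilde Z_t\tilde Z_t^\top$ given the original innovations. By Jensen's inequality,

$$
\|\,|\Delta|_{\lambda,\mu}\|_{L_q}\le\Big\|\,\Big|\frac1n\sum_t\big(\tilde Z_t\tilde Z_t^\top-\Omega_{n,t}\big)\Big|_{\lambda,\mu}\Big\|_{L_q}.
$$

Cut the rows $\tilde Z_t^\top$ into consecutive blocks $H_i$ of length $m$, the last possibly shorter. Blocks of one parity are independent. Their largest column norm $\kappa$ satisfies

$$
\ell^2\|\kappa\|_{L_r}\le B:=\ell^2\sqrt m\,K(nd)^{1/r}.
$$

For each parity, Lemma A.2 with $R=n\Omega_n$ gives $\sup_{\mathcal U_\lambda}\|Hu\|_2\le2W\sqrt n\,\lambda$ whenever $\lambda\ge B/\sqrt n$. Symmetrization and Lemma A.1, with $F_i=H_i$, then yield

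$$
\|\,|\Delta|_{\lambda,\mu}\|_{L_q}\le CB(\lambda+\mu)/\sqrt n\qquad\text{for }\lambda,\mu\ge B/\sqrt n .
$$

By Lemma A.3, with probability at least $1-\alpha/2$ the matrix $\Delta$ satisfies (1) with both constants equal to $\sqrt m\,\eta(\alpha)$.

*The term $\Delta'$.* We follow Liu and Lin (2009). For a scalar function $W_t$ of the innovations up to time $t$, let

$$
D_{t,s}=W_t^{[s+1]}-W_t^{[s]}=\mathbb E[W_t-W_{t,s}\mid\varepsilon_{t-s},\dots,\varepsilon_t].
$$

Then $W_t-W_t^{[m]}=\sum_{s\ge m}D_{t,s}$. For fixed $t$, the $D_{t,s}$ are martingale differences in $s$. For fixed $s$, they are martingale differences in decreasing $t$.

Martingale differences satisfy $\|\sum_iD_i\|_{L_q}^2\le(q-1)\sum_i\|D_i\|_{L_q}^2$ for every exponent $q\ge2$ (Rio, 2009). Applied in $s$, with $W_t=Z_t(j)$ and exponent $r$, this gives the inequality in Remark 2.1.

Now take $W_t=Z_t(j)Z_t(j')$. The Cauchy–Schwarz inequality gives $\|D_{t,s}\|_{L_q}\le K(\delta_{s,r,j}+\delta_{s,r,j'})$. Applying the martingale inequality in $t$ and then summing over $s\ge m$, we get

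$$
\|\Delta'(j,j')\|_{L_q}\le2\sqrt{q/n}\,K^2m^{-\nu}.
$$

Markov's inequality and a union bound over the $d^2$ entries show that $\max_{j,j'}|\Delta'(j,j')|\le Km^{-\nu}\eta(\alpha)$ with probability at least $1-\alpha/2$. On that event,

$$
|u^\top\Delta'v|\le Km^{-\nu}\eta(\alpha)\|u\|_1\|v\|_1 .
$$

Adding the bounds for $\Delta$ and $\Delta'$ proves the theorem. ∎

## D. Proof of Theorem 4.2(ii)

In both constructions below, the covariates outside $M$ are standard normal white noise, independent of each other and of everything else. We suppress them and write $m=m_*$. Note that $1\le m\le k$ and $km\le n$.

*A reduction.* It suffices to find a family of laws $P_\beta\in\mathcal P$, indexed by their targets $\beta\in\mathcal B\subset\mathbb R^k$, and a reference law $P^*$, such that

$$
\mathbf{Leb}(\mathcal B)\ge6^{-k}(m/n)^{k/2},\qquad \mathrm{KL}(P_\beta\|P^*)\le12k+\tfrac12. \tag{10}
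$$

To see this, draw $\beta$ uniformly from $\mathcal B$. Let $\mathbf P$ be the joint law of $\beta$ and data drawn from $P_\beta$. Let $\mathbf Q$ be the joint law when the data are drawn independently from $P^*$. Let $\mathcal A$ be the event in the theorem, with $c=e^{-52}/6$.

Conditioning on the data gives $\mathbf Q(\mathcal A)\le e^{-52k}$. The data processing form of Fano's inequality gives

$$
\mathbf P(\mathcal A)\log\frac1{\mathbf Q(\mathcal A)}\le\mathrm{KL}(\mathbf P\|\mathbf Q)+\log2\le13k .
$$

Hence $\mathbf P(\mathcal A)\le1/4$, and so $P_\beta(\mathcal A)\le1/4$ for some $\beta$.

*The class $\mathcal P_{\mathrm{st}}$.* Here $m=1$. Take i.i.d. observations with $X_t\sim N(0,I_k)$ and $Y_t\mid X_t\sim N(X_t^\top\beta,1)$. Let $\mathcal B$ be the ball of radius $\sqrt{k/n}$ about the origin, and let $P^*=P_0$. Then (10) holds.

*The class $\mathcal P_\nu$: construction.* Define the trends

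$$
T_t(j)=\sqrt2\cos\{\pi j(t-\tfrac12)/n\},\qquad1\le j\le k .
$$

These are orthogonal eigenvectors of the Laplacian of the path on $n$ vertices, with eigenvalues $4\sin^2(\pi j/2n)$. So $n^{-1}\sum_tT_tT_t^\top=I_k$. For $\mu_t=\gamma^\top T_t$ we also have

$$
\mu_t^2\le2k\|\gamma\|_2^2,\qquad\sum_{t\ge2}(\mu_t-\mu_{t-1})^2\le\pi^2k^2\|\gamma\|_2^2/n. \tag{11}
$$

Let $S_t$ be a stationary Gaussian autoregression with unit variance and coefficient $\rho=1-1/m$. Let $\xi_t$ and $\xi_t'$ be standard normal white noises, with all three processes independent. Put $e=k^{-1/2}(1,\dots,1)^\top$. The parameters are

$$
\gamma\perp e,\qquad\|\gamma\|_2\le\sqrt{km/n}\le1,\qquad0\le\tau\le n^{-1/2}.
$$

The data are

$$
X_t=T_t+e\,(\mu_t+S_t+\xi_t),\qquad Y_t=(1+\tau)\xi_t+\xi_t' .
$$

*Membership in the class.* Every coordinate is Gaussian with bounded variance, and its mean is bounded by (11). We have $\delta_{0,r,j}\le C\sqrt r$, and $\delta_{s,r,j}\le C\sqrt{r/(km)}\,e^{-s/m}$ for $s\ge1$. So for $i\ge1$,

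$$
(i+1)^\nu\sum_{s\ge i}\delta_{s,r,j}\le C\sqrt{rm/k}\,(i+1)^\nu e^{-i/m}\le C_\nu\sqrt r\,\frac{m^{\nu+1/2}}{\sqrt k}\le C_\nu\sqrt r .
$$

The last step uses $m\le k^{1/(2\nu+1)}$. Thus (DEP) holds. Next,

$$
\Sigma_n(M)=(I+e\gamma^\top)(I+\gamma e^\top)+2ee^\top .
$$

The inverse of $I+\gamma e^\top$ is $I-\gamma e^\top$, which has operator norm at most $2$. Hence $\lambda_{\min}(\Sigma_n)\ge1/4$.

*The targets.* We have $\Sigma_n(M)(e-\gamma)=3e$ and $n^{-1}\sum_t\mathbb EX_tY_t=(1+\tau)e$. Therefore

$$
\beta_{n,M}=(1+\tau)(e-\gamma)/3 .
$$

This map from $(\gamma,\tau)$ is one-to-one. Its range $\mathcal B$ contains a cylinder of height $n^{-1/2}/3$ over a $(k-1)$-dimensional ball of radius $\sqrt{km/n}/3$. That ball contains a cube of side $\sqrt{m/n}/3$. Since $m\le k$,

$$
\mathbf{Leb}(\mathcal B)\ge3^{-k}m^{-1/2}(m/n)^{k/2}\ge6^{-k}(m/n)^{k/2}.
$$

*The divergence.* Let $P^*$ be the law with $\gamma=0$ and $\tau=0$. The data are a fixed function of $(\mu_t+S_t,\xi_t,Y_t)_{t\le n}$. Hence

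$$
2\,\mathrm{KL}(P_\beta\|P^*)\le n\tau^2+\mu_1^2+\sum_{t\ge2}\frac{(\mu_t-\rho\mu_{t-1})^2}{1-\rho^2}.
$$

We have $1-\rho^2\ge1/m$ and $(\mu_t-\rho\mu_{t-1})^2\le2(\mu_t-\mu_{t-1})^2+2\mu_{t-1}^2/m^2$. By (11) and $km\le n$, the right side is at most

$$
1+\|\gamma\|_2^2\Big(2k+\frac{2\pi^2mk^2}n+\frac{2n}m\Big)\le1+\frac{24n}m\|\gamma\|_2^2\le1+24k .
$$

This verifies (10) and completes the proof. ∎
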